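\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\kk}{\mathsf{k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The Lavrentiev gap for $L^2$-weighted null controls of the linear heat equation: a characterization of balls}}
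\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null control of minimal weighted $L^2$-norm for the heat equation with a real potential $d(x,t)$, in a smooth bounded domain of dimension at least two. The interface between the controlled and uncontrolled regions is smooth and does not meet the boundary. The weight is $1$ or $(T-t)^\gamma e^{K/(T-t)}$ with $K>0$. The penalized dual method converges to this control. The primal method, with a sufficiently fast weight on the state whose coefficient tends to zero, converges to the best limit of controls that reach zero strictly before $T$. We prove that the two limits agree for all bounded potentials and all initial data if and only if every component of the uncontrolled region is a ball. In every other geometry, and in particular whenever the control region is compactly contained in the domain, there is a potential, arbitrarily small in any prescribed $C^m$ norm, for which the limits differ on an open dense set of data. The minimal cost then jumps at time $T$, and the dual problem behind the mixed formulation of M\"unch and Souza depends on its auxiliary weight.
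\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)-} 93B05, 35K05, 49K20, 35B60

\tableofcontents

\section{Introduction. The null controllability problem}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded domain of class $C^\infty$ and fix $T>0$. The control acts on a nonempty open set $\om\subset\Om$. Throughout, $\partial\om\cap\Om$ is a compact $C^\infty$ hypersurface, with $\om$ locally on one side of it. This covers all smooth $\om\Subset\Om$, as well as smooth neighborhoods of $\partial\Om$. We write $Q_T=\Om\times(0,T)$, $q_T=\om\times(0,T)$, $\Sigma_T=\partial\Om\times(0,T)$ and
\[
\tau:=T-t .
\]
For a real potential $d\in L^\infty(Q_T)$ and $y_0\in L^2(\Om)$, the state solves
\begin{equation}\label{heat}
Ly:=y_t-\Delta y+d(x,t)y=v\,1_\om\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0 .
\end{equation}
The adjoint operator is $L^\star=-\partial_t-\Delta+d$. Controls are measured with the weight
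\begin{equation}\label{weight}
\rho_0=\tau^\gamma e^{K/\tau},\qquad\text{where either } K>0,\ \gamma\in\R,\quad\text{or } K=\gamma=0 .
\end{equation}
The problem is to find the control of least norm $\|\rho_0v\|_{L^2(q_T)}$ such that $y(T)=0$.

Two families of methods are used to compute it. The dual method of Carthel, Glowinski and Lions \cite{CGL} relaxes the final constraint:
\begin{equation}\label{pen}
\text{Minimize }\ \|\rho_0v\|^2_{L^2(q_T)}+\varepsilon^{-1}\|y(T)\|^2_{L^2(\Om)} .
\end{equation}
The primal method of Fern\'andez-Cara and M\"unch \cite{FCM}, based on \cite{FI}, adds a weighted norm of the state:
\begin{equation}\label{primal}
\text{Minimize }\ \|\rho_0v\|^2_{L^2(q_T)}+r^{-1}\|\rho y\|^2_{L^2(Q_T)}\quad\text{subject to }y(T)=0 .
\end{equation}
Here $\rho$ usually blows up exponentially at $T$. M\"unch and Souza \cite{MS} remove the state term by a mixed formulation. They complete the smooth functions vanishing on $\Sigma_T$ for the norm
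\begin{equation}\label{completion}
\big(\|\rho_0^{-1}\ph\|^2_{L^2(q_T)}+\|\rho^{-1}L^\star\ph\|^2_{L^2(Q_T)}\big)^{1/2},
\end{equation}
and minimize the conjugate functional over the kernel $\widetilde W_{\rho_0,\rho}$ of $L^\star$ in this space. Their well-posedness theorem requires a bounded $\rho$. Their computations use an unbounded one, and they regard $\rho$ as a numerical parameter with no effect on the solution.

These methods all target the same control provided that a density property holds: every adjoint solution on $[0,T)$ with finite observation must be a limit of solutions with final data in $L^2(\Om)$. Equivalently, reaching zero at time $T$ must not be cheaper than reaching zero at times tending to $T$ from below. When this fails, we speak of a \emph{Lavrentiev gap}.

For potentials independent of time, the gap is excluded by translating controls in time, an argument familiar from time-optimal control \cite{MiS,WZ}. For time-dependent potentials, the closest earlier work is that of Wang, Xu and Zhang \cite{WXZ}. They use the corresponding density property as a sufficient condition for the bang-bang principle and verify it for $d=d_1(x)+d_2(t)$.

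The present work determines all the geometries in which the property holds for every potential. Theorem \ref{main} states that \emph{there is no gap for any $d\in L^\infty(Q_T)$ if and only if each component of $\Om\setminus\overline\om$ is a ball.} The criterion does not depend on $T$, $K$ or $\gamma$. It is never met when $\om\Subset\Om$.

On a ball, the function $(K+\frac14(R^2-|x|^2))/\tau$ is a Carleman weight for both the state and its adjoint. This limiting weight was used in one dimension, with $K=0$, by Dard\'e and Ervedoza \cite{DE}, and we convexify it as in \cite{KSU}. The main part of the paper is the converse. In any other geometry, a quasilinear torsion problem produces two distinct weights, which allow the adjoint state to grow faster than the controlled state decays. As in Weinberger's proof of Serrin's theorem \cite{W}, the ball is singled out by a Hessian that is a multiple of the identity. We attain both weights by sums of Gaussian packets, following the ideas behind H\"ormander's necessary condition for Carleman estimates \cite{H} and the non-uniqueness examples of \cite{A}. It remains to make these two approximate solutions share one real potential. For this we show that oscillating potentials reproduce any exponentially small differential operator, by an iteration in the spirit of Nash \cite{N}.

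Section \ref{s2} relates the gap to the numerical methods and states the theorem. Section \ref{s3} treats balls, and Section \ref{s4} all other geometries. Section \ref{s5} lists some open questions.

\section{Control of minimal weighted $L^2$-norm: two limit problems}\label{s2}

We use two classical facts.
\begin{itemize}
\item[(F1)] \cite{FI,FCZ} For $0\le t_1<t_2\le T$, any state $z\in L^2(\Om)$ at time $t_1$ can be driven to zero at time $t_2$ by a control with $\|v\|_{L^\infty}\le e^{C_0/(t_2-t_1)}\|z\|_{L^2}$. The constant $C_0$ depends only on $\Om,\om,T$ and a bound for $\|d\|_\infty$. The dual observability inequality holds as well.
\item[(F2)] \cite{LM} A Dirichlet solution of $Ly=0$, or of $L^\star\ph=0$, that vanishes at one time vanishes identically.
\end{itemize}

\subsection{The gap}

Let $\cU$ be the Hilbert space of controls, with norm $\|\rho_0v\|_{L^2(q_T)}$. Let $\cC(y_0)\subset\cU$ be the set of null controls, and $\cC^-(y_0)$ the subset of those whose state vanishes near $t=T$. Both are nonempty by (F1). Denote by $v^+$ and $v^-$ the elements of least norm in $\cC(y_0)$ and in the closure of $\cC^-(y_0)$, and by $\cN(y_0)\le\cN^-(y_0)$ their norms. Thus $\cN^-(y_0)$ is the left limit at $T$ of the minimal cost as a function of the control time, the weight being fixed.

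Let $\cW$ be the space of Dirichlet solutions $\ph\in C([0,T);L^2(\Om))$ of $L^\star\ph=0$ such that $\rho_0^{-1}\ph\in L^2(q_T)$. We identify $\ph$ with $\rho_0^{-2}\ph1_\om\in\cU$, so that $(v,\ph)_\cU=\iint_{q_T}v\ph$. Observability on $(t,t+\tau/2)$ gives
\begin{equation}\label{growth}
\|\ph(t)\|_{L^2(\Om)}\le e^{C_1/\tau}\|\ph\|_\cU ,
\end{equation}
so $\cW$ is closed in $\cU$. Let $\cH\subset\cW$ be the closure of the solutions with final data in $L^2(\Om)$. For $v\in\cC(y_0)$ with state $y$, and $\ph\in\cW$, set
\begin{equation}\label{B}
\cB(y,\ph):=\lim_{t\to T}(y(t),\ph(t))_{L^2(\Om)}=(y_0,\ph(0))_{L^2(\Om)}+(v,\ph)_\cU .
\end{equation}

\begin{proposition}\label{equiv}
The following properties are equivalent:
\begin{enumerate}
\item $\cN(y_0)=\cN^-(y_0)$ for every $y_0$;
\item $\cH=\cW$;
\item $\cB(y,\ph)=0$ for every null-controlled state $y$ and every $\ph\in\cW$.
\end{enumerate}
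If they fail, we say that there is a \emph{gap}. In that case $\cN<\cN^-$, and so $v^+\ne v^-$, for all $y_0$ outside a proper closed subspace of $L^2(\Om)$. Moreover, the ratio $\cN^-/\cN$ is unbounded.
\end{proposition}

\begin{proof}
By \eqref{B}, $\cC(0)=\cH^\perp$ and $\cW\subset\cC^-(0)^\perp$. Conversely, let $u\perp\cC^-(0)$. For each $T'<T$, the restriction of $u$ to $(0,T')$ is orthogonal to the controls joining $0$ to $0$ in time $T'$. It is therefore a limit of adjoint solutions on $(0,T')$. By observability it comes from a unique adjoint solution on $[0,T')$. Hence $\cC^-(0)^\perp=\cW$.

Fix $u\in\cC^-(y_0)$. Then
\begin{equation}\label{affine}
\cC(y_0)=u+\cH^\perp,\qquad\overline{\cC^-(y_0)}=u+\cW^\perp,\qquad\cB(y,\ph)=(v-u,\ph)_\cU .
\end{equation}
This shows that 2 and 3 are equivalent, and that $v^+$ and $v^-$ are the projections of $u$ on $\cH$ and $\cW$. Since $(u,\ph)_\cU=-(y_0,\ph(0))$, the two costs agree exactly when $y_0\perp\ph(0)$ for all $\ph\in\cW\ominus\cH$. By (F2), $\ph(0)\neq0$ if $\ph\ne0$. This proves everything except the last assertion.

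Suppose $\cB(y,\ph)=1$, where $y$ has control $v$, and let $t_1<T$. By (F2), the free evolution from $0$ to $t_1$ has dense range. Choose $y_0'$ whose free evolution at $t_1$ is so close to $y(t_1)$ that the difference is driven to zero before $T$ by a control $v_1$ of norm at most $T-t_1$ in $\cU\cap L^\infty$. Then
\begin{equation}\label{tail}
v':=v1_{\{t>t_1\}}+v_1\in\cC(y_0'),
\end{equation}
and its state equals $y$ near $T$. As $t_1\to T$ we have $\|v'\|_\cU\to0$, hence $(y_0',\ph(0))\to1$. On the other hand, $\cN^-(y_0')\ge|(y_0',\ph(0))|/\|\ph\|_\cU$.
\end{proof}

\subsection{Limits of the dual, primal and mixed methods}

\begin{proposition}\label{methods}
Let $\rho$ be continuous on $\overline\Om\times[0,T)$ and bounded below by a positive constant. The following limits hold in $\cU$.
\begin{enumerate}
\item The solution of \eqref{pen} tends to $v^+$ as $\varepsilon\to0$.
\item If $\rho$ is bounded, the solution of \eqref{primal} tends to $v^+$ as $r\to\infty$, and $\widetilde W_{\rho_0,\rho}=\cH$.
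\item If $\rho\ge e^{(C_1+1)/\tau}$, the solution of \eqref{primal} tends to $v^-$ as $r\to\infty$, and $\widetilde W_{\rho_0,\rho}=\cW$.
\end{enumerate}
\end{proposition}

\begin{proof}
In cases 1 and 2, comparison with $v^+$ bounds the upper limit of the norms by $\cN(y_0)$, and weak limits belong to $\cC(y_0)$. This gives strong convergence. In case 3, the conditions $\rho y\in L^2(Q_T)$ and \eqref{growth} force $\cB(y,\cdot)=0$. By \eqref{affine}, the minimizers lie in $\overline{\cC^-(y_0)}$. Every element of $\cC^-(y_0)$ is a competitor, and we conclude in the same way.

The completion for \eqref{completion} contains every Dirichlet solution with $L^\star\ph\in L^2(Q_T)$ and $\ph(T)\in L^2(\Om)$. Together with observability, this gives $\cH\subset\widetilde W_{\rho_0,\rho}\subset\cW$. Suppose $\rho$ is bounded and smooth functions $\ph_n$ converge to an element of the kernel. Subtracting the solution with source $L^\star\ph_n$ and zero final datum shows that the limit is in $\cH$. In case 3, multiply $\ph\in\cW$ by a cutoff equal to $0$ for $\tau\le h$ and to $1$ for $\tau\ge2h$. By \eqref{growth}, the products converge to $\ph$ in the norm \eqref{completion} as $h\to0$.
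\end{proof}

Assertion 2 agrees with the theorem of \cite{MS}. The state weights of Fursikov and Imanuvilov, with a sufficiently large parameter, fall under assertion 3.

\subsection{The geometric characterization}

\begin{theorem}\label{main}
Let $\Om,\om,T$ be as in the introduction, with $N\ge2$, and let $\rho_0$ be given by \eqref{weight}.
\begin{enumerate}
\item If every connected component of $\Om\setminus\overline\om$ is a ball, there is no gap, whatever $d\in L^\infty(Q_T)$.
\item Otherwise, for every $m\in\mathbb N$ and $\eta>0$, there is a real potential $d\in C^m(\overline{Q_T})$, with $\|d\|_{C^m}\le\eta$ and $d=0$ for $t\le T-\eta$, for which there is a gap.
\end{enumerate}
\end{theorem}

If $\om\Subset\Om$, a component adjacent to $\partial\Om$ has disconnected boundary, so the second case occurs. The construction also applies to time-optimal control.

\begin{corollary}\label{bang}
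In the second case, with $\rho_0=1$, the potential can be chosen with the following additional property. There are $y_0$ and $M_0>0$ for which the least time needed to reach zero, under the constraint $\|v(t)\|_{L^2(\om)}\le M_0$, equals $T$ and is attained by infinitely many controls with $\|v(t)\|_{L^2(\om)}\le M_0/2$.
\end{corollary}

\section{The case of balls}\label{s3}

\subsection{Weighted estimates}

For $\iota=\pm1$, put $P_\iota=\iota\partial_t-\Delta$, and write $P=P_1$, $P^\star=P_{-1}$. Norms without subscript are space-time $L^2$-norms. Let $w$ satisfy the Dirichlet condition and have compact support in time. For a real function $\phi$ and $z=e^\phi w$, the expression $e^\phi P_\iota w$ is the sum of
\[
Sz=-\Delta z-qz,\qquad q=|\nabla\phi|^2+\iota\phi_t,
\]
and of $\iota z_t+2\nabla\phi\cdot\nabla z+z\Delta\phi$. Integrating the cross term by parts gives
\begin{equation}\label{comm}
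\begin{split}
\|e^\phi P_\iota w\|^2\ge{}&\|Sz\|^2-2\iint_{\Sigma_T}\partial_\nu\phi\,|\partial_\nu z|^2\\
&+\iint 4\phi''(\nabla z,\nabla z)+(\iota q_t+2\nabla\phi\cdot\nabla q-\Delta^2\phi)z^2 .
\end{split}
\end{equation}
We also use the identity, valid at each time,
\begin{equation}\label{grad}
\int|\nabla z|^2=\int qz^2+\int z\,Sz .
\end{equation}
The first estimate below is of Agmon--Nirenberg type \cite{AN}.

\begin{lemma}\label{carl}
Let $\tau_0$ be small, and let $w$ be a Dirichlet function whose time support is compact in $\{0<\tau<\tau_0\}$.
\begin{enumerate}
\item If $K>0$, then $\|\tau^{-3/2}\rho_0w\|\le C\|\rho_0Lw\|$.
\item Let $R>0$, $m\in\R$ and $\Lambda_R=K+\frac14(R^2-|x|^2)$. If $w$ vanishes near $\partial\Om$, then
\[
\|\tau^{m-1}e^{\iota\Lambda_R/\tau}w\|\le C\|\tau^me^{\iota\Lambda_R/\tau}(P_\iota+d)w\| .
\]
\end{enumerate}
The constants depend on $d$ only through $\|d\|_\infty$. In particular they are unchanged if $\tau$ is replaced by $\tau\pm\delta$.
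\end{lemma}

\begin{proof}
The potential is absorbed when $\tau_0$ is small, so assume $d=0$. For the first estimate take $\phi=\log\rho_0$. Then $q_t=2K\tau^{-3}-\gamma\tau^{-2}\ge K\tau^{-3}$.

For the second, take $\phi=\iota\Lambda_R/\tau+M|x|^2+m\log\tau$ and put $k=K+R^2/4$. Then
\[
q=\frac k{\tau^2}-\iota\frac{2M|x|^2+m}\tau+4M^2|x|^2,\qquad4\phi''=\Big(8M-\frac{2\iota}\tau\Big)I .
\]
Insert \eqref{grad} in \eqref{comm}. The terms of order $\tau^{-3}$ cancel, and the coefficient of $z^2$ is
\[
\tau^{-2}(8Mk+6M|x|^2+m)+O(\tau^{-1}).
\]
The remaining terms satisfy
\[
\|Sz\|^2+\iint(8M-2\iota/\tau)z\,Sz\ge-(1+O(\tau_0))\|z/\tau\|^2 .
\]
Choose $8Mk\ge|m|+3$, and then $\tau_0$ small.
\end{proof}

\subsection{Proof of the first assertion of Theorem \ref{main}}

The balls are finitely many. Their closures are disjoint and contained in $\Om$. Let $y$ be a null-controlled state, with control $v$, and let $\ph\in\cW$. Extend $y,v,d$ by zero for $t>T$. We work on an interval $(t_0,T)$ so short that $\rho_0$ is nondecreasing in $t$ and Lemma \ref{carl} applies. A fixed cutoff near $t_0$ only contributes bounded terms and is not displayed.

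\emph{Step 1: the state.} If $K>0$, apply the first estimate of Lemma \ref{carl} with $\tau+\delta$ and let $\delta\to0$. This gives $\rho_0y\in L^2$, and the energy estimate then gives $e^{K'/\tau}\nabla y\in L^2$ for all $K'<K$. If $K=0$, we simply use $y,\nabla y\in L^2$.

Let $B=B(0,R)$ be one of the balls and set $\varrho=\tau^\gamma e^{\Lambda_R/\tau}$. Take $\chi(x)$ equal to $1$ near $\overline B$ and supported in $\overline B\cup\om$. Outside $B$ we have $\varrho\le\rho_0$. On the support of $\nabla\chi$ we have $\varrho\le Ce^{K'/\tau}$ for some $K'<K$. The second estimate, applied to $\chi y$ with $\iota=1$, $m=\gamma$ and $\tau+\delta$, therefore has a right-hand side bounded uniformly in $\delta$. Hence
\begin{equation}\label{ybound}
\tau^{-1}\varrho\,y\in L^2(B\times(t_0,T)).
\end{equation}

\emph{Step 2: the adjoint state.} Let $w=\chi((|x|-R)/\tau)\ph$, where now $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Then $L^\star w$ is supported in the layer $R+\tau\le|x|\le R+2\tau$. In this layer $\varrho$ is comparable to $\rho_0$, and
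\[
\tau^2|L^\star w|\le C(|\ph|+\tau|\nabla\ph|).
\]
Multiply $L^\star\ph=0$ by $\zeta^2\tau^2\rho_0^{-2}\ph$, where $\zeta$ is a cutoff of the same type, equal to $1$ on the layer and supported in $R+\tau/2<|x|<R+3\tau$. Since $|\partial_t\log\rho_0|\le C\tau^{-2}$, we obtain
\[
\|\zeta\tau\rho_0^{-1}\nabla\ph\|\le C\|\rho_0^{-1}\ph\|_{L^2(q_T)} .
\]
The second estimate, with $\iota=-1$ and $m=2-\gamma$, now yields
\begin{equation}\label{phibound}
\tau\varrho^{-1}\ph\in L^2(B\times(t_0,T)).
\end{equation}
To justify this calculation, perform it on $t<T-\delta$ with $\tau-\delta$ in place of $\tau$. The factor $(\tau-\delta)^2$ allows a cutoff at $t=T-\delta$ to be removed. Then use $\rho_0^{-1}(\tau-\delta)\le\rho_0^{-1}(\tau)$ and let $\delta\to0$.

\emph{Step 3: translation.} Let $\rho_1=\rho_0$ in $\om$ and $\rho_1=\tau^{-1}\varrho$ in each ball. This weight is nondecreasing in $t$, and by \eqref{ybound} and \eqref{phibound} both $\rho_1y$ and $\rho_1^{-1}\ph$ are in $L^2$. Write $y_\delta(t)=y(t+\delta)$, and similarly $v_\delta,d_\delta$. Since $y_\delta$ vanishes near $T$,
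\[
0=(y_\delta(t_0),\ph(t_0))+\int_{t_0}^T\!\!\int_\om v_\delta\ph+\int_{t_0}^T\!\!\int_\Om(d-d_\delta)y_\delta\ph .
\]
By monotonicity of the weights, $\rho_1y_\delta$ and $\rho_0v_\delta$ are bounded in $L^2$, and $\rho_0v_\delta\rightharpoonup\rho_0v$. Also $(d-d_\delta)\rho_1^{-1}\ph\to0$ in $L^2$, because $d_\delta\to d$ boundedly in measure. The limit of the identity is $\cB(y,\ph)=0$. \qed

\section{The other geometries: construction of a potential}\label{s4}

Let $D$ be a component of $\Om\setminus\overline\om$ that is not a ball. Its boundary is the disjoint union of the compact hypersurfaces
\[
\Gamma_0=\partial D\cap\Om\neq\emptyset,\qquad\Gamma_1=\partial D\cap\partial\Om .
\]
The set $\Gamma_1$ may be empty. We shall construct a state of size about $e^{-\Psi(x)/\tau}$ and an adjoint state of size about $e^{\Phi(x)/\tau}$.

\subsection{Two weights}

For a smooth function $f(x)$ and a unit vector $e$, put
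\[
\kk_f=f+|\nabla f|^2,\qquad H_f=f''+\tfrac12I,\qquad\cQ_f(x,e)=\kk_fH_f(e,e)+H_f(\nabla f,\nabla f).
\]

\begin{lemma}\label{weights}
There are $\Phi,\Psi\in C^\infty(\overline D)$ such that:
\begin{enumerate}
\item $\kk_\Phi>0$, $\kk_\Psi>0$ and $\max_e\cQ_\Phi>0>\min_e\cQ_\Psi$ on $\overline D$;
\item $\Psi>K$ on $\overline D$, $\Phi<K$ on $\Gamma_0$, and $\partial_\nu\Phi<0<\partial_\nu\Psi$ on $\Gamma_1$;
\item $\Phi>\Psi$ at some point of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a torsion problem.} For $0<\kappa\le1$, let
\[
a(p)=I+N\frac{p\otimes p}{\kappa+|p|^2},\qquad F[f]=\tr\big(a(\nabla f)H_f\big).
\]
We solve
\begin{equation}\label{torsion}
F[\Lambda]=0\ \text{ in }D,\qquad\Lambda=K\ \text{ on }\Gamma_0,\qquad\partial_\nu\Lambda=0\ \text{ on }\Gamma_1 .
\end{equation}
With $p=\nabla\Lambda$, the equation reads
\[
-\nabla\cdot\big((\kappa+|p|^2)^{N/2}p\big)=\tfrac12(\kappa+|p|^2)^{N/2}\tr a(p).
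\]
The right-hand side is $O(1+|p|^N)$. The associated operator on the functions of $W^{1,N+2}(D)$ vanishing on $\Gamma_0$ is bounded, coercive and pseudomonotone, hence onto \cite{LL}. This gives a solution that is bounded in $W^{1,N+2}\subset L^\infty$ uniformly in $\kappa$.

We next use Lieberman's estimate \cite[Theorems 1 and 2]{Li}. It concerns bounded weak solutions of $\nabla\cdot A(\nabla w)+b(\nabla w)=0$, where $A'(p)$ is comparable to $(\kappa+|p|^2)^{N/2}I$ and $|b|\le C(1+|p|)^{N+2}$. Under a Dirichlet or conormal condition, it bounds $w$ in some $C^{1,\beta}$ up to the boundary, independently of $\kappa$. Applied in the interior and on disjoint collars of $\Gamma_0$ and $\Gamma_1$, it bounds $\Lambda$ uniformly in $C^{1,\beta}(\overline D)$. For fixed $\kappa$, Schauder theory gives $\Lambda\in C^\infty(\overline D)$.

The maximum principle and Hopf's lemma give $\Lambda\ge K$. On a ball $B(x_1,R)\subset D$, comparison gives $\Lambda\ge K+\frac14(R^2-|x-x_1|^2)$. The interior ball condition then implies $\Lambda\ge K+c\dist(x,\partial D)$, with $c$ independent of $\kappa$. Together with the $C^{1,\beta}$ bound, this prevents $\Lambda-K$ and $\nabla\Lambda$ from being small at the same point. Thus $\kk_\Lambda\ge c_0>0$ uniformly in $\kappa$. We fix $\kappa\le c_0/N$.

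\emph{Step 2: $F$ is a multiple of an average of $\cQ$.} With $p=\nabla f$, let
\[
G_f=\frac1{\kk_f}\Big(\frac{\kk_f+|p|^2}{\tr a(p)}\,a(p)-p\otimes p\Big).
\]
This matrix has trace $1$. It is positive definite when $\kk_f>0$ and
\[
(\kk_f+|p|^2)(\kappa+(N+1)|p|^2)>N\kappa|p|^2+2N|p|^4 .
\]
This holds for $f=\Lambda$, because $\kk_\Lambda\ge\max(|p|^2,N\kappa)$. It therefore holds for all $f$ close to $\Lambda$ in $C^1$. If $g_i$ and $e_i$ are the eigenvalues and unit eigenvectors of $G_f$, then
\begin{equation}\label{average}
\sum_ig_i\cQ_f(x,e_i)=\frac{\kk_f+|p|^2}{\tr a(p)}\,F[f].
\end{equation}
So $F[f]>0$ implies $\max_e\cQ_f>0$, and $F[f]<0$ implies $\min_e\cQ_f<0$.

For $f=\Lambda$, \eqref{average} shows that the matrix $\kk_\Lambda H_\Lambda+H_\Lambda(p,p)I$ is indefinite or zero. If it is zero, $H_\Lambda$ is a multiple of $I$, and \eqref{torsion} gives $H_\Lambda=0$. Hence $\cQ_\Lambda(x,\cdot)$ takes both signs wherever $H_\Lambda(x)\ne0$.

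\emph{Step 3: rigidity.} Suppose $H_\Lambda\equiv0$. Then $\Lambda=K+\frac14(R^2-|x-x_1|^2)$ for some $x_1$ and $R>0$. If $\Gamma_1\neq\emptyset$, the Neumann condition fails at a point of $\Gamma_1$ farthest from $x_1$. Thus $\partial D=\Gamma_0\subset\partial B(x_1,R)$, and $D$ is a ball, contrary to our assumption. Consequently there is a ball $B_*\Subset D$ such that $\cQ_\Lambda$ takes both signs at each point of $\overline{B_*}$.

\emph{Step 4: separation.} By \cite[Lemma 1.1]{FI}, there is a smooth $\beta_0$, positive in $D$ and zero on $\partial D$, with no critical point in $\overline D\setminus B_*$. Put $u=e^{\lambda\beta_0}-2$. The linearization of $F$ at $\Lambda$ is elliptic and has no term of order zero. For large $\lambda$, its value on $u$ is positive on $\overline D\setminus B_*$, and $\max u>0$. On $\partial D$ we have $u=-1$ and $\partial_\nu u<0$. Take
\[
\Phi=\Lambda+su,\qquad\Psi=\Lambda-su,
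\]
with $s>0$ small. Assertion 1 follows from Step 2 outside $B_*$ and from continuity on $\overline{B_*}$. The other assertions follow from the signs of $u$ and the lower bound for $\Lambda$.
\end{proof}

Extend $\Phi,\Psi$ smoothly to $\R^N$. Fix a compact neighborhood $D'$ of $\overline D$ in $\R^N$ on which assertion 1 and $\Psi>K$ still hold. We take it so small that $D'\cap\partial\Om=\Gamma_1$, that $(D'\cap\Om)\setminus\overline D\subset\om$, and that $\Phi<K$ on $D'\cap\overline\om$.

\subsection{Approximate solutions}

From now on $\tau<\tau_0$, where $\tau_0$ is decreased finitely many times. For a continuous function $\psi(x)$, we write $w\preceq\psi$ if
\[
|\partial^\alpha_{x,t}w|\le C_{\alpha,\eta}\,e^{(\psi(x)+\eta)/\tau}\qquad\text{for all $\alpha$ and all $\eta>0$.}
\]
For a differential operator, the notation refers to its coefficients. Exponents add under products and compositions. In the next two lemmas, $f=\Psi$ if $\iota=1$, $f=\Phi$ if $\iota=-1$, and $\psi=-\iota f$.

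\begin{lemma}\label{packets}
There is $c>0$ with the following property. For every $\theta>0$ there are, on $D'$, a real function $w$ and a real differential operator $\Pi$ in $x$ such that
\begin{equation}\label{approx}
w\preceq\psi+\theta,\qquad P_\iota w\preceq\psi-c,\qquad\Pi\preceq-\psi+\theta,\qquad\Pi w=1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one packet.} Write $\tau=h\sigma$ and $\phi(x,\sigma)=\psi(x)/\sigma$. Fix a center $(x_*,\sigma_*)\in D'\times[1,2]$ and put $X=x-x_*$, $s=-\iota(\sigma-\sigma_*)$. For $\zeta\in\mathbb C^N$ and a complex symmetric matrix $B$, let
\[
S=\phi(x_*,\sigma_*)+\zeta\cdot X+s\,\zeta\cdot\zeta+\tfrac12B(I-2sB)^{-1}(X+2s\zeta)\cdot(X+2s\zeta).
\]
Then $S_s=\nabla S\cdot\nabla S$, and $\det(I-2sB)^{-1/2}e^{S/h}$ solves $P_\iota w=0$ exactly for small $s$.

All derivatives of $\phi$ and $f$ below are taken at the center. Choose $e$ with $-\iota\cQ_f(x_*,e)>0$, and set
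\[
\zeta=\nabla\phi+i\xi,\qquad\xi=\sigma_*^{-1}\sqrt{\kk_f}\,e .
\]
Since $\phi_s=-f/\sigma_*^2=\re\,\zeta\cdot\zeta$, the functions $\phi$ and $\re S$ agree to first order. In the variables $X'=X+2s\nabla\phi$ and $s$, the Hessian of $\phi$ has the form $\phi''(X',X')+2s\,b\cdot X'+\alpha s^2$, where
\[
\alpha=\phi_{ss}-4\nabla\phi\cdot\nabla\phi_s+4\phi''(\nabla\phi,\nabla\phi).
\]
Substituting $\phi=-\iota f/\sigma$ gives
\[
\alpha+4\phi''(\xi,\xi)=-4\iota\sigma_*^{-3}\cQ_f(x_*,e)>0 .
\]
Take $\re B=\phi''-\eta I$, and choose $\im B$ symmetric with $(\im B)\xi=-b/2$. The Hessian of $\phi-\re S$ is then
\[
\eta|X'|^2+\big(\alpha+4\phi''(\xi,\xi)-4\eta|\xi|^2\big)s^2,
\]
which is positive definite for small $\eta>0$.

These choices can be made with bounds uniform in the center. Hence, for some fixed $r_0<1/4$ and at distance $\delta\le r_0$ from the center,
\[
c_1\delta^2\le\phi-\re S\le C\delta^2,\qquad\im\nabla S\ne0 .
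\]
Multiply the solution by a cutoff in $(x,\sigma)$, equal to $1$ for $\delta\le r_0/2$ and supported in $\delta<r_0$. We call the result a packet. Put $c=c_1r_0^2/8$ and assume $\theta<c$.

\emph{Step 2: the sum.} Choose finitely many centers, with phases $S_j$, so that $\max_j\re S_j>\phi-\theta/4$ on $D'\times[1,2]$. Let $w$ be the sum of the real parts of these packets over all $j$ and all $h=2^{-n}$. The number of terms at each point is bounded. Errors occur only where a cutoff varies, so the first two bounds in \eqref{approx} hold. These bounds survive a sufficiently small change of the vectors $\zeta_j$.

We use this freedom to separate the frequencies. We have
\[
\nabla S_j=(I-2sB_j)^{-1}(\zeta_j+B_jX).
\]
Given a smooth field $Z(x,\sigma)$, the vectors $\zeta_j$ for which $\nabla S_j=Z$ somewhere form a smooth image of a set of dimension $N+1$. This set is null in $\mathbb C^N$, because $N+1<2N$. Perturbing the $\zeta_j$ one after another, we ensure that $\nabla S_j$ never equals $2^i\nabla S_{j'}(x,2^i\sigma)$ or its conjugate, for $j'<j$ and $i\in\mathbb Z$. Copies of one packet at different scales have disjoint supports. By compactness and scaling, at each point the vectors $\tau h^{-1}\nabla S_j$ of the packets present, together with their conjugates, are bounded and uniformly separated.

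\emph{Step 3: the operator $\Pi$.} At a point of $D'$, let $W$ be the largest of the numbers $e^{\re S_j/h}$ among the packets present. Then $W\ge e^{(\psi-\theta)/\tau}$, and the corresponding cutoff equals $1$ near that point. By Step 2, there is a polynomial $p$, of bounded degree $n_0$ and with bounded coefficients, that equals $1$ at the vector of this packet and vanishes at all the others. Thus $|p(\tau\nabla)w|\ge c'W-C\tau W$. Consequently
\[
W_1^2:=\sum_{|\alpha|\le n_0}(\partial_x^\alpha w)^2\ge c''W^2,
\]
while each derivative of $w$ is $O(\tau^{-C}W)$, with $C$ depending on its order. The operator
\[
\Pi=W_1^{-2}\sum_{|\alpha|\le n_0}(\partial^\alpha_xw)\,\partial^\alpha_x
\]
has the required properties.
\end{proof}

We now impose the boundary condition. Put $r(x)=\dist(x,\Gamma_1)$, with $r=\infty$ if $\Gamma_1$ is empty.

\begin{lemma}\label{boundary}
For every sufficiently small $\ell>0$, Lemma \ref{packets} holds on $D'\cap\overline\Om$, with a smaller $c$ independent of $\theta$, and with the following changes. The function $w$ vanishes on $\Gamma_1$, $P_\iota w=0$ for $r\le\ell/2$, and $\Pi$ is only defined for $r>\ell/4$.
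\end{lemma}

\begin{proof}
By Lemma \ref{weights}, $\partial_r\psi\ge2c_1>0$ near $\Gamma_1$ in $\Om$. On the collar $V=\{x\in\Om:r<\ell\}$, set
\[
\psi_1=\psi-c_1r+Mr^2,\qquad\phi=(\psi_1+2\theta)/\tau,
\]
where $\theta<1$, $M\ell\le c_1/2$ and $c_1\ell\le c$. Then
\[
\psi-c\le\psi_1\le\psi-c_1r/2,\qquad\partial_r\psi_1\ge c_1,\qquad\psi_1''=2M\nabla r\otimes\nabla r+O(1).
\]
The last remainder and $\nabla\psi_1$ are bounded independently of $M$. In \eqref{comm}, for either sign of the time derivative, we therefore have
\[
\phi''\ge-C\tau^{-1}I,\qquad|q|\le C\tau^{-2},\qquad\pm q_t+2\nabla\phi\cdot\nabla q\ge(8Mc_1^2-C)\tau^{-3},
\]
with $C$ independent of $M$. Moreover $\Delta^2\phi=O_M(\tau^{-1})$, and $-\partial_\nu\phi\ge c_1/\tau$ on $\Gamma_1$. Use \eqref{grad}, fix $M$ large, and take $\tau_0$ small. We get
\[
\|e^\phi z\|+\|e^\phi\partial_\nu z\|_{L^2(\Gamma_1\times(T-\tau_0,T))}\le C\|e^\phi P_{-\iota}z\|
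\]
for all smooth $z$ that vanish on $\Gamma_1$ and near $r=\ell$ and have compact support in time.

Let $w,\Pi$ be given by Lemma \ref{packets}. By this estimate and the Riesz theorem, there is $w_1$ with $e^{-\phi}w_1\in L^2$ such that, for all these $z$,
\[
\iint_Vw_1P_{-\iota}z=\iint_V(P_\iota w)z-\iint_{\Gamma_1}w\,\partial_\nu z .
\]
Thus $w-w_1$ solves $P_\iota(w-w_1)=0$ in $V$ with zero Dirichlet data on $\Gamma_1$, and is smooth up to $\Gamma_1$. The weight varies by a bounded factor on cylinders of radius $\tau^2$ and duration $\tau^4$. Parabolic estimates on these cylinders give $w_1\preceq\psi_1+2\theta$ for $r\le3\ell/4$.

Replace $w$ by $w-\chi(r)w_1$, where $\chi=1$ for $r\le\ell/2$ and $\chi=0$ for $r\ge2\ell/3$. The new residual vanishes for $r\le\ell/2$ and is $\preceq\psi-c_1\ell/4+2\theta$ elsewhere. For $r>\ell/4$ we have $\Pi(\chi w_1)\preceq-c_1\ell/8+3\theta$. This exponent is negative for small $\theta$, so we may replace $\Pi$ by $(1-\Pi(\chi w_1))^{-1}\Pi$. Renaming $c$ and $\theta$ completes the proof.
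\end{proof}

\subsection{From differential operators to potentials}

This subsection does not depend on the preceding constructions. Fix an open set $G\Subset\Om$. Let $\cD(a)$ be the class of real differential operators in $(x,t)$ whose coefficients are $\preceq-a$ and vanish for $x$ outside a compact subset of $G$. A star denotes the formal transpose.

\begin{proposition}\label{realize}
Let $a_0>0$, $\cT\in\cD(a_0)$, $M>0$ and $m\in\mathbb N$. For small $\tau$, there are a smooth real potential $d$ and real differential operators $E,\tilde E,\cR,\tilde\cR$ such that
\begin{equation}\label{conj}
(P+d)E=P+\cT+\cR,\qquad(P^\star+d)\tilde E=P^\star+\cT^\star+\tilde\cR,
\end{equation}
and the following properties hold.
\begin{enumerate}
\item The spatial supports of $d$, $E-I$, $\tilde E-I$, $\cR$ and $\tilde\cR$ lie in a compact subset of $G$.
\item The derivatives of $d$ up to order $m$ and the coefficients of $E-I$ and $\tilde E-I$ are $O(e^{-a_0/(4\tau)})$. The coefficients of $\cR$ and $\tilde\cR$ are $O(e^{-M/\tau})$.
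\item If $w_1,w_2\preceq C$ for a constant $C$, then $\int_\Om w_1(\tilde E-I)w_2\,dx=O(e^{-1/\tau})$.
\end{enumerate}
\end{proposition}

The proof uses an algebraic lemma. For $k\in\R^N\setminus\{0\}$, $\varpi\in\R$ and $(X,X_0)$ near $0$ in $\R^N\times\R$, set
\[
F_{k,\varpi}(X,X_0)=\re\frac1{i\varpi+|k|^2-2ik\cdot X+X_0}.
\]

\begin{lemma}\label{cone}
For each $n_1\ge1$ there are finitely many pairs $(k_j,\varpi_j)$ with the following property, which persists under small perturbations of the pairs. Every real polynomial $p(X,X_0)$ agrees to order $n_1$ at the origin with a function $w_0-2\sum_jw_jF_{k_j,\varpi_j}$, where $w_0\in\R$ and $w_j\ge0$.
\end{lemma}

\begin{proof}
Consider the convex cone generated by the $n_1$-jets of the $F_{k,\varpi}$, modulo constants. If it is not the whole space, there is a nonzero real polynomial $A$ with $A(0)=0$ such that
\[
g_k(\varpi):=A(\partial_X,\partial_{X_0})F_{k,\varpi}(0)\ge0\qquad\text{for all }k,\varpi .
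\]
As a function of $\varpi$, $F_{k,\varpi}$ is a Poisson kernel. Hence
\[
\int_\R g_k(\varpi)e^{is\varpi}\,d\varpi=\pi A(2isk,-s)e^{-s|k|^2},\qquad s\ge0 .
\]
Taking $s=0$ shows that $g_k\equiv0$. Then $A(2isk,-s)=0$ for all $s>0$ and $k\ne0$, so $A=0$, a contradiction. The cone is thus the whole space. Finitely many generators then contain $0$ in the interior of their convex hull, and this is an open condition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{realize}]
\emph{Step 1: phases.} Let $I_n=\{2^{-n-2}<\tau<2^{-n+2}\}$. A \emph{generation} consists of a number $b>0$ and finitely many pairs $(k_j,\varpi_j)$, the first coordinates of the $k_j$ being rationally independent. Its phases on $I_n$ are
\[
\vartheta_{n,j}=\lambda_nk_j\cdot x+\lambda_n^2\varpi_jt,\qquad\lambda_n=\exp(b2^n).
\]
On $I_n$ we have $e^{b/(4\tau)}\le\lambda_n\le e^{4b/\tau}$. We shall use finitely many generations. We require $8bm\le a_0/20$ for each of them, and that the ratio of two of the numbers $b$ is never a power of $2$.

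For a formal integer combination $\nu$ of phases, write $\vartheta_\nu=k_\nu\cdot x+\varpi_\nu t$. Suppose $\nu\ne0$ is a sum of a bounded number of signed phases whose windows contain $t$. The largest $\lambda_n$ that occurs dominates all the others. By rational independence,
\begin{equation}\label{nonres}
|k_\nu|\ge e^{b_*/\tau}\quad\text{for small }\tau,\qquad b_*=\tfrac15\min b .
\end{equation}
We consider potentials $d=\sum_\nu d_\nu e^{i\vartheta_\nu}$, where $\nu$ is zero or a single signed phase. The amplitudes $d_\nu=d_{-\nu}$ are real and compactly supported in $G$. For $\nu\neq0$ they are supported in the window of their phase. They satisfy $d_\nu\preceq-a_0/3$ uniformly. Such a potential has the bound required in assertion 2.

\emph{Step 2: the averaged operator.} We calculate with sums $\sum_\nu e^{i\vartheta_\nu}X_\nu$, where the $X_\nu$ are differential operators, and denote the term $\nu=0$ by $\langle\cdot\rangle$. We have
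\[
e^{-i\vartheta_\nu}Pe^{i\vartheta_\nu}=s_\nu-2ik_\nu\cdot\nabla+P,\qquad s_\nu=i\varpi_\nu+|k_\nu|^2 .
\]
For an integer $J$ and $\nu\ne0$, the operator
\[
R_\nu=\sum_{j<J}s_\nu^{-j-1}(2ik_\nu\cdot\nabla-P)^j
\]
inverts this expression up to coefficients $O(|k_\nu|^{-J})$. Its $j$-th term has coefficients $O(|k_\nu|^{-j-2})$. Let $R$ act by $X_\nu\mapsto R_\nu X_\nu$ for $\nu\ne0$, and let it annihilate the term $\nu=0$. Define
\[
E=\sum_{j\le J}(-Rd)^j,\qquad\mathsf T[d]=\langle dE\rangle .
\]
Up to the errors of the $R_\nu$, the operator $(P+d)E-P-\mathsf T[d]$ is the oscillating part of $d(-Rd)^J$. By \eqref{nonres}, its coefficients are $O(e^{-M/\tau})$ when $J$ is large. For the same reason, $\mathsf T[d]$ is independent of large $J$ modulo $\cD(M)$. The operator $E$ is real, since $R_{-\nu}=\overline{R_\nu}$.

Construct $\tilde E$ in the same way from $P^\star$. The corresponding inverses are $\tilde R_\nu=R_{-\nu}^\star$. Up to sign, a term of $\mathsf T[d]$ has the form
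\[
d_{\nu_0}R_{\mu_1}d_{\nu_1}\cdots R_{\mu_j}d_{\nu_j},\qquad\mu_i=\nu_i+\dots+\nu_j\ne0,\quad\nu_0+\dots+\nu_j=0 .
\]
Transposing these terms gives $\langle d\tilde E\rangle=\mathsf T[d]^\star$. The operators $E-I$ and $\tilde E-I$ contain only terms with $\nu\ne0$, with amplitudes $\preceq-a_0/3$. Assertion 3 thus follows from \eqref{nonres} and repeated integration by parts in $x$. It remains to find $d$ with $\cT-\mathsf T[d]\in\cD(M)$.

\emph{Step 3: one correction.} Suppose that $\cT_1=\cT-\mathsf T[d]\in\cD(a)$ with $a_0\le a<M$. Initially $d=0$ and $a=a_0$. We add one generation and replace $a$ by $\min(M,a+a_0/5)$.

Split $\cT_1$ by a dyadic partition of unity in time. Each piece is a finite sum of operators
\begin{equation}\label{ApA}
A\,p(\nabla,P)\,A,
\end{equation}
where $p=\pm X^\alpha X_0^l$, and $A\preceq-a/2$ is real and compactly supported in $G\times I_n$. To see this, use $\partial_t=P+\Delta$ and induct on the parabolic order $o=|\alpha|+2l$. Given a coefficient $g\preceq-a$, take $A_1=e^{a/(2\tau)}g$ and $A_2=e^{-a/(2\tau)}\chi$, with $\chi=1$ near the support of $g$. Then $gp$ differs from
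\[
\tfrac14\big[(A_1+A_2)p(A_1+A_2)-(A_1-A_2)p(A_1-A_2)\big]
\]
by terms of lower order in $\cD(a)$, supported where $g$ is. The list of monomials and all the bounds are independent of $n$.

Let $\bar o$ be the largest order that occurs. Choose the new number $b$ so small that $4b(1+\bar o/2)\le a_0/20$, subject to the conditions of Step 1. Then choose $n_1$ with $(n_1+1-\bar o)b/4\ge a$. For each term \eqref{ApA}, apply Lemma \ref{cone} with its own set of pairs. By stability, all the first coordinates can be taken rationally independent. Add to $d$ the potential
\[
w_0\lambda_n^oA^2+\sum_j2\sqrt{w_j}\,\lambda_n^{1+o/2}A\cos\vartheta_{n,j}.
\]
Its oscillating amplitudes are $\preceq-a/2+a_0/20$, and its mean is $\preceq-a+a_0/10$. Both exponents are below $-a_0/3$. Its mean and the products of its opposite phases contribute to $\mathsf T$ the operator
\[
\lambda_n^oA\Big[w_0-2\sum_jw_jF_{k_j,\varpi_j}\Big(\frac\nabla{\lambda_n},\frac P{\lambda_n^2}\Big)\Big]A,
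\]
where each $F$ stands for its Taylor polynomial of degree less than $J$, and $J>n_1$. This equals \eqref{ApA} modulo $\cD(2a)$.

A product with exactly one new oscillating factor has $\nu\ne0$ and does not contribute. Every other new term contains either a new mean or two new oscillating factors, and at least one further factor of the potential. It is therefore $\preceq-a+a_0/10-a_0/3$, and belongs to $\cD(a+a_0/5)$. Increasing $J$ changes the old terms only by an element of $\cD(M)$. This proves the improvement, and finitely many generations suffice.
\end{proof}

\subsection{Proof of the second assertion of Theorem \ref{main}}

\emph{Step 1: the approximate pair.} Fix a small $\ell$ and a ball $B_0\Subset D\cap\{r>\ell\}$ on whose closure $\Phi>\Psi$. Decrease the constant $c$ of Lemma \ref{boundary} so that
\[
\Psi\ge K+c\ \text{ on }D',\qquad\Phi\le K-c\ \text{ on }D'\cap\overline\om,\qquad\Phi-\Psi\ge c\ \text{ on }B_0 .
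\]
With $\theta=c/20$, that lemma provides $(y,\Pi_y)$ for $\iota=1$ and $(\ph,\Pi_\ph)$ for $\iota=-1$. Multiply $y$ and $\ph$ by a cutoff supported in the interior of $D'$ and equal to $1$ on an open neighborhood $D''$ of $\overline D$. Extend them by zero to $\Om$.

Let $G=D''\cap\Om\cap\{r>\ell/4\}$, and take $\chi_0\in C_c^\infty(G)$ equal to $1$ on $\overline D\cap\{r\ge\ell/2\}$. Write
\[
Py=g+g_\om,\qquad P^\star\ph=f+f_\om,\qquad\text{where }g=\chi_0Py,\quad f=\chi_0P^\star\ph .
\]
Then $g\preceq-\Psi-c$ and $f\preceq\Phi-c$. The functions $g_\om,f_\om$ vanish outside $\om$ and satisfy
\[
g_\om\preceq-K-c+\theta,\qquad f_\om\preceq K-c+\theta .
\]

\emph{Step 2: one operator for both equations.} Put $\varkappa=\Phi-\Psi-c+\theta$, so that $yf-\ph g\preceq\varkappa$. There is a function $\mu$, compactly supported in $G$, with
\begin{equation}\label{mu}
\mu_t=yf-\ph g,\qquad\mu\preceq\varkappa+c/3 .
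\end{equation}
Indeed, take a partition of unity in $x$ subordinate to $\{\varkappa<-c/6\}$ and $\{\varkappa>-c/3\}$. Integrate from $T$ on the first set, and from a fixed earlier time on the second.

If $\beta\in C_c^\infty(B_0)$ has integral $1$, then $\mu+\beta$ also satisfies \eqref{mu}. For $j=0,1$, define
\[
\cT_j=-g\,\Pi_y-\Pi_\ph^\star\circ f+\Pi_\ph^\star\circ\big(yf+(\mu+j\beta)\partial_t\big)\circ\Pi_y .
\]
These operators are $\preceq-2c/3+3\theta$, so they belong to $\cD(c/2)$. Since $\Pi_yy=\Pi_\ph\ph=1$, \eqref{mu} gives $\cT_jy=-g$ and $\cT_j^\star\ph=-f$. Thus
\[
(P+\cT_j)y=g_\om,\qquad(P^\star+\cT_j^\star)\ph=f_\om .
\]
Let $\chi_h(t)=\chi(\tau/h)$, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and set
\[
b_j(h)=\iint\ph\,[P+\cT_j,\chi_h]\,y .
\]
The operators $\Pi_y,\Pi_\ph$ commute with $\chi_h$. Therefore
\begin{equation}\label{one}
b_1(h)-b_0(h)=\iint\beta\chi_h'=1 .
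\end{equation}

\emph{Step 3: exact solutions.} Fix $j$. Apply Proposition \ref{realize} to $\cT_j$, with $M$ to be chosen, and let $L=P+d$. For small $\tau$ we have $|d|\le1$. The functions $\hat y=Ey$ and $\hat\ph=\tilde E\ph$ satisfy the Dirichlet condition and
\[
L\hat y=g_\om+\cR y,\qquad L^\star\hat\ph=f_\om+\tilde\cR\ph .
\]
With $C_2=\max_{D'}\Phi+c>K$, we have
\[
\hat y=O(e^{-(K+c/2)/\tau}),\qquad\hat\ph=O(e^{C_2/\tau}),\qquad\hat\ph|_\om=O(e^{(K-c/2)/\tau}).
\]
Choose $M=4(C_0+C_2+c+1)$, where $C_0$ is the constant of (F1) for $|d|\le1$. Then $L^\star\hat\ph=O(e^{(K-c/2)/\tau})$ throughout $\Om$.

We remove $\cR y$ by the source term method of \cite{LTT}. Let $t_n=T-2^{-n}$. Solve the equation with source $\cR y$ on $(t_n,t_{n+1})$, starting from zero, and drive the result to zero on $(t_{n+1},t_{n+2})$ by (F1). The state and the control are $O(e^{-(M-4C_0)2^n})$. Summing over $n$ gives $y_1,v_1$ with
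\[
Ly_1=\cR y+v_11_\om,\qquad\|y_1(t)\|_{L^2}+\|v_1(t)\|_{L^\infty}=O(e^{-(C_2+1)/\tau}).
\]

There is also a Dirichlet solution $\ph_1$ of $L^\star\ph_1=L^\star\hat\ph$ with $\rho_0^{-1}\ph_1\in L^2$ near $t=T$. For $K=0$, solve backward from a zero final datum. For $K>0$, the first estimate of Lemma \ref{carl} shows that the functional $\rho_0Lz\mapsto\iint zL^\star\hat\ph$ is bounded in $L^2$, and the Riesz theorem provides $\ph_1$.

Set $y^\sharp=\hat y-y_1$ and $\ph^\sharp=\hat\ph-\ph_1$. Near $T$ we have
\[
Ly^\sharp=v^\sharp1_\om,\qquad y^\sharp(T)=0,\qquad L^\star\ph^\sharp=0,
\]
where $v^\sharp=g_\om-v_1=O(e^{-(K+c/2)/\tau})$. Moreover, $\rho_0^{-1}\ph^\sharp$ is square integrable on $\om$ up to time $T$. So $(y^\sharp(t),\ph^\sharp(t))$ has a limit $\cB_j$ as $t\to T$. The bounds on $y_1$ and $\ph_1$ show that
\[
\cB_j=\lim_{h\to0}\iint\chi_h'\,\hat y\,\hat\ph .
\]

\emph{Step 4: the limit.} Take the commutator of the first identity in \eqref{conj} with $\chi_h$:
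\[
\chi_h'E+L[E,\chi_h]=[P+\cT_j+\cR,\chi_h].
\]
Apply this to $y$ and integrate against $\hat\ph$. We obtain
\[
\iint\chi_h'\,\hat y\,\hat\ph=\iint\hat\ph\,[P+\cT_j+\cR,\chi_h]y-\iint(L^\star\hat\ph)\,[E,\chi_h]y .
\]
There is no boundary term, because $[E,\chi_h]y$ is compactly supported in $G\times\{h\le\tau\le2h\}$. This function is $O(e^{-(K+c/2)/\tau})$, so the last integral tends to zero. The term containing $\cR$ tends to zero because $M>C_2$. In the remaining term, $[P+\cT_j,\chi_h]y\preceq0$ uniformly in $h$. Assertion 3 of Proposition \ref{realize} allows us to replace $\hat\ph$ there by $\ph$. Hence $\cB_j=\lim_{h\to0}b_j(h)$, and \eqref{one} gives
\[
\cB_1-\cB_0=1 .
\]
Fix $j$ with $\cB_j\ne0$.

Finally, replace $d$ by $\chi_hd$. For small $h$, this potential extends to $C^m(\overline{Q_T})$, has norm at most $\eta$, and vanishes for $t\le T-\eta$. It agrees with $d$ for $\tau\le h$. Extend $\ph^\sharp$ from that interval back to $t=0$ as an element of $\cW$. By (F1), the zero state can be steered onto the trajectory $y^\sharp$ before time $T$. The resulting null-controlled state has $\cB=\cB_j\ne0$, and Proposition \ref{equiv} gives the gap. \qed

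\begin{proof}[Proof of Corollary \ref{bang}]
Normalize $\ph^\sharp$ so that $\cB=1$. The control $v^\sharp$ tends to zero uniformly as $t\to T$. Construction \eqref{tail} therefore gives initial data $y_0$ with $(y_0,\ph^\sharp(0))\ge1/2$ and null controls of arbitrarily small $L^\infty$-norm. By \eqref{B}, every control that reaches zero before $T$ has norm at least
\[
2M_0:=\big(2\|\ph^\sharp\|_{L^1(0,T;L^2(\om))}\big)^{-1}
\]
in $L^\infty(0,T;L^2(\om))$. Choose $y_0$ with a null control of norm at most $M_0/4$ in that space. Adding small bounded elements of $\cC^-(0)$, which exist by (F1), gives infinitely many optimal controls.
\end{proof}

\section{Concluding remarks and Perspectives}\label{s5}

For time-dependent potentials, a rapidly growing weight on the state can select a different control, even when its coefficient in the functional tends to zero. Outside the case of balls, no smallness assumption on the potential in a $C^m$ norm prevents this. The computations of \cite{MS} are not affected. They use $d=0$, and for potentials independent of time, Step 3 of Section \ref{s3} excludes a gap in every geometry, since its last integral vanishes.

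The potentials constructed here are smooth for $t<T$ and have a prescribed finite regularity up to $T$. We have not shown that they can be taken in $C^\infty(\overline{Q_T})$, nor that they are generic in any sense. It would be interesting to know which regularity in time excludes the gap in all geometries.

The classification is proved for the Laplacian and for smooth interfaces that avoid $\partial\Om$. Interfaces meeting the boundary, boundary controls and variable diffusion matrices remain to be treated. Proposition \ref{realize} is local and does not involve the control problem, so it may be useful in these cases as well.

\end{document}
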